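\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\newcommand{\CM}{\mathcal{M}}
\newcommand{\CK}{\mathcal{K}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\CR}{\mathcal{R}}
\newcommand{\BR}{\mathbb{R}}
\newcommand{\BN}{\mathbb{N}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title{Tame Riemannian Stochastic Approximation\\ without Differential Inclusions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Aspman, Kungurtsev and Roohi Seraji for retracted stochastic subgradient descent with diminishing stepsizes: for a tame or Whitney stratifiable function on a Riemannian manifold, almost surely the function values converge and all limit points are critical. The proof uses the iterates alone and constructs no continuous trajectory. If the values fail to descend after the iterates pass a noncritical point, then a last level crossing yields another such point nearby, and one linear inequality shows that it lies off the stratum of the first. An extremal choice of the first point makes this impossible.
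\end{abstract}

\section{Introduction}
The problem of interest in this note is
\begin{equation}\label{eq:prob}
\min_{x\in\CM} f(x),
\end{equation}
with $\CM$ a Riemannian manifold and $f$ a locally Lipschitz function, such as the loss of a ReLU network with normalized weights. First order information comes from a conservative field $D$ for $f$, for instance the Clarke subdifferential or the output of backpropagation, and is observed with noise. Retracted SGD is the iteration
\begin{equation}\label{eq:sgd}
x_{k+1}=\CR_{x_k}\bigl(-\alpha_k(v_k+u_k)\bigr),\qquad v_k\in\iota(\conv D(x_k)),
\end{equation}
where $\CR$ is a retraction, $\iota$ turns covectors into vectors, and $u_k\in T_{x_k}\CM$ is the noise. The main theorem of Aspman, Kungurtsev and Roohi Seraji \cite[Theorem 3]{AKR} says that, for diminishing stepsizes and bounded iterates, $f(x_k)$ converges and the limit points of $\{x_k\}$ are critical. It extends the Euclidean theorem of Davis, Drusvyatskiy, Kakade and Lee \cite[Corollary 5.9]{DDKL}.

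The simplest earlier proof known to us that covers all stratifiable functions is the Euclidean one in \cite{DDKL}; see \cite{BGALM} for a recent exposition. It has three stages. First, time shifts of the interpolated iterates are shown to accumulate at solutions of a differential inclusion \cite{BHS,DR}, by the Arzel\`a--Ascoli theorem, weak compactness in $L^2$ and a passage to convex combinations. Second, a chain rule along absolutely continuous curves shows that $f$ decreases on these solutions. Third, a non-escape argument carries the decrease back to the iterates. The proof in \cite{AKR} follows this plan, and adds perturbed solutions defined by parallel transport and internally chain transitive sets.

For an approach through closed measures, see \cite{BPR,BR}. Ermoliev and Norkin \cite{EN}, building on Nurminskii \cite{Nur}, argue in discrete time under a semismoothness hypothesis. This hypothesis holds for semialgebraic conservative fields \cite{DD}, but fails for the stratifiable function $x\sin\log|x|$. Lai and Song \cite{LS} and Chzhen and Schechtman \cite{CS} follow the deterministic iterates from stratum to stratum. They obtain quantitative conclusions, using Lipschitz stratifications in polynomially bounded structures.

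\subsection{Contributions}

\paragraph{Structure of the Theoretical Background}
The geometric input is the projection formula of Bolte, Daniilidis, Lewis and Shiota \cite{BDLS}, which Bolte and Pauwels \cite{BP} extended to conservative fields, together with the Sard property that it implies. Neither is new. We need only a weak form of the formula, with no condition on how the strata fit together, and we include short proofs adapted from these papers. In the tame case, cell decomposition then takes the place of Whitney stratification. No result of \cite{AKR} and no convergence theorem of stochastic approximation is used.

\paragraph{Structure of the Convergence Theory}
The three stages above are replaced by Lemma~\ref{lem:cross} and Proposition~\ref{prop:slow}, which together take about a page. Call a limit point slow if, for a while after the iterates pass it, the values fall no faster than a given rate. The lemma says that last crossings of a level accumulate at slow points. The proposition says that at a slow point the squared norm of the shortest subgradient is at most that rate. Both conclusions of the theorem follow by taking the rate to be zero. The only compactness needed is the Bolzano--Weierstrass theorem.

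Several devices are borrowed. Looking at crossings of a noncritical level is the idea behind the non-escape arguments of \cite{Nur} and \cite[Section 3.3]{DDKL}. Separating the nearby subgradients from zero by a linear form is standard, cf.\ \cite{EN}. Adding a multiple of time and then taking a last crossing comes from the classical monotonicity theorems for Dini derivatives \cite{Saks}. What we have not seen elsewhere is the proof of Proposition~\ref{prop:slow}, which combines these devices with an extremal choice of stratum, so that $f$ is differentiated at a single point and along a single stratum.

\paragraph{Paper outline}
Sections~\ref{s:back} and~\ref{s:cons} fix the geometric setting, and Section~\ref{s:sa} states the theorem. The complete proof is in Appendix~\ref{app:proofs}. Appendix~\ref{app:remarks} contains two supplementary remarks on the hypotheses, and Appendix~\ref{app:omin} lists the standard facts on o-minimal structures that we use.

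\section{Background on Riemannian Geometry}\label{s:back}
Let $\CM$ be a smooth manifold of dimension $m\ge1$ with Riemannian metric $g$, norm $\norm{\cdot}$ and distance $\bd$. We write $\iota:T^*\CM\to T\CM$ for the isomorphism given by $g$.

\begin{assumption}\label{as:complete}
$\CM$ is connected and geodesically complete.
\end{assumption}

By the Hopf--Rinow theorem, bounded subsets of $\CM$ then have compact closure. Using Whitney's embedding theorem \cite[Chapter 6]{Lee}, we regard $\CM$ as a smooth submanifold of some $\BR^N$, so that points and tangent vectors can be added. The Euclidean norm is denoted $|\cdot|$. The embedding need not be isometric: it is enough that $|\cdot|$ and $\norm{\cdot}$ are comparable on tangent vectors based in a compact set.

\begin{definition}[Retraction]
A retraction is a smooth map $\CR:T\CM\to\CM$ whose restriction $\CR_x$ to each $T_x\CM$ sends $0$ to $x$ and has the identity as its differential at $0$.
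\end{definition}

By Taylor's formula (cf.\ \cite[Appendix B]{BAC}), each compact $\CK\subset\CM$ admits a constant $C>0$ with
\begin{equation}\label{eq:taylor}
|\CR_x(h)-x-h|\le C|h|^2\qquad (x\in\CK,\ h\in T_x\CM,\ |h|\le1).
\end{equation}

\section{Conservative Fields on a Riemannian Manifold}\label{s:cons}

\subsection{Conservative fields and critical points}
By a \emph{field} we mean a locally bounded set-valued map $D:\CM\rightrightarrows T^*\CM$ with closed graph and nonempty values. The Clarke subdifferential $\partial f$ of a locally Lipschitz function is an example. If $Z$ is any null set outside which $f$ is differentiable, then \cite[Theorem 2.5.1]{Clarke}, read in a chart, gives
\begin{equation}\label{eq:clarke}
\partial f(x)=\conv\{\lim \rd f(z_j): z_j\to x,\ z_j\notin Z\}.
\end{equation}

\begin{definition}[Conservative field, \cite{BP,AKR}]\label{def:cons}
A field $D$ is conservative for $f$ if every absolutely continuous curve $\gamma:[0,1]\to\CM$ satisfies
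\[
f(\gamma(1))-f(\gamma(0))=\int_0^1\max_{v\in D(\gamma(t))}\langle v,\dot\gamma(t)\rangle\,\rd t=\int_0^1\min_{v\in D(\gamma(t))}\langle v,\dot\gamma(t)\rangle\,\rd t .
\]
\end{definition}

Given a field $D$, put
\[
H(x)\coloneqq\iota(\conv D(x)),\qquad \sigma(x)\coloneqq\min_{v\in H(x)}\norm{v}^2 .
\]
The map $H$ is locally bounded and, by Carath\'eodory's theorem, has closed graph. A point $x$ is \emph{critical} if $\sigma(x)=0$, and $f(x)$ is then a \emph{critical value}. Thus the critical points are the zeros of the map $G=-H$ of \cite{AKR}.

\subsection{Tameness and stratifications}
The pair $(f,D)$ is \emph{tame} if $\CM$ is analytic and the graphs of $f$ and $D$ belong to an analytic-geometric category \cite{DM}; see Appendix~\ref{app:omin}.

Following \cite{DDKL}, we call $f$ \emph{$C^r$-stratifiable} if its graph has a $C^r$ Whitney stratification. Of this we use only that the graph has a locally finite partition into embedded $C^r$ submanifolds satisfying Whitney's condition (a): a limit of covectors conormal to one stratum is conormal to the stratum containing its base point.

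Both notions lead to the following one.

\begin{definition}[Adapted cover]
A $C^r$ adapted cover for $(f,D)$, $r\ge 1$, is a locally finite cover of $\CM$ by embedded $C^r$ submanifolds, called \emph{pieces}, such that on each piece $S$ the restriction $f|_S$ is $C^r$ and
\begin{equation}\label{eq:proj}
v|_{T_xS}=\rd(f|_S)(x)\qquad\text{for all }x\in S,\ v\in D(x).
\end{equation}
\end{definition}

The projection formula \eqref{eq:proj} passes from $D(x)$ to $\conv D(x)$. A variational stratification in the sense of \cite{BP,AKR} is by definition an adapted cover. The next two statements are proved in Appendix~\ref{app:prel}.

\begin{proposition}[Cf.\ \cite{BDLS} and Theorem 4 in \cite{BP}]\label{prop:cover}
Let $f$ be locally Lipschitz and let $r\ge1$ be an integer. The pair $(f,D)$ has a $C^r$ adapted cover if
\begin{enumerate}[(a)]
\item $D$ is a conservative field for $f$ and $(f,D)$ is tame, or
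\item $f$ is $C^r$-stratifiable and $D=\partial f$. Here the pieces are the projections of the strata to $\CM$.
\end{enumerate}
\end{proposition}

\begin{proposition}[Sard property, cf.\ \cite{BDLS}]\label{prop:sard}
Suppose that $(f,D)$ has a $C^r$ adapted cover, and that either $r\ge m$ or $f$ has constant rank on each piece. Then the critical values form a null set.
\end{proposition}

\section{Stochastic Approximation on a Manifold}\label{s:sa}

\subsection{Assumptions}
Let $(\CF_k)_{k\ge0}$ be a filtration such that, in \eqref{eq:sgd}, $x_k$ is $\CF_k$-measurable and $u_k$ is $\CF_{k+1}$-measurable.

\begin{assumption}\label{as:sa}
The process \eqref{eq:sgd} has the following properties.
\begin{enumerate}
\item The stepsizes are numbers $\alpha_k\ge0$ with $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2<\infty$.
\item Almost surely, $\BE[u_k\mid\CF_k]=0$ and $\sum_k\alpha_k^2\,\BE[\norm{u_k}^2\mid\CF_k]<\infty$.
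\item Almost surely, $\sup_k\bd(x_k,x_0)<\infty$.
\end{enumerate}
\end{assumption}

\begin{remark}\label{rem:noise}
Item 2 holds for centered noise with $\sup_k\BE\norm{u_k}^2<\infty$, as in \cite{AKR}. It also holds for centered noise whose conditional variance is at most a locally bounded function of $x_k$, as in \cite{DDKL}. Assumption 4 of \cite{AKR} contains in addition a pathwise condition on partial sums of the noise, which we do not need. Appendix~\ref{app:remarks} shows that a condition of that kind may also replace item 2 altogether.
\end{remark}

\subsection{Convergence with diminishing stepsizes}

\begin{theorem}[Convergence, cf.\ Theorem 3 in \cite{AKR}]\label{th:main}
Let $f:\CM\to\BR$ be locally Lipschitz and let $D$ be a field. Suppose that one of the following holds:
\begin{enumerate}[(a)]
\item $D$ is conservative for $f$ and $(f,D)$ is tame;
\item $f$ is $C^r$-stratifiable and $D=\partial f$;
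\item $(f,D)$ has a $C^r$ variational stratification, or just a $C^r$ adapted cover.
\end{enumerate}
In (b) and (c), let either $r\ge m$, or $r\ge1$ and $f$ have constant rank on each piece. Let $\{x_k\}$ be generated by \eqref{eq:sgd} under Assumptions~\ref{as:complete} and~\ref{as:sa}. Then, with probability one, the sequence $f(x_k)$ converges and all limit points of $\{x_k\}$ are critical.
\end{theorem}

Case (a) is the theorem of \cite{AKR} under the standing tameness hypotheses of that paper. Cases (b) and (c) cover stratifiable functions that are not tame. The condition $r\ge m$ is that of \cite{DDKL}, while constant rank is part of the definition of a stratified function in \cite{AKR}. Some hypothesis on $D$ beyond conservativity is necessary even for linear $f$; see Appendix~\ref{app:remarks}. Theorem~\ref{th:main} is proved in Appendix~\ref{app:main}.

\section{Discussion and Conclusions}
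Convergence of Retracted SGD with diminishing stepsizes follows from the projection formula and two applications of one level crossing lemma. The retraction affects the proof only through the summable remainder in \eqref{eq:taylor}, and vectors at different points are compared by one fixed linear form, so no parallel transport or curvature estimate is needed.

The continuous-time method retains a wider scope, since it applies to every conservative field with the Sard property, whether or not there is an adapted cover. The constant stepsize results of \cite{AKR} are separate statements, which we have not considered.

\appendix

\section{Appendix: Proofs}\label{app:proofs}

\subsection{Preliminary Results}\label{app:prel}

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
(a) We use the facts (O1)--(O4) of Appendix~\ref{app:omin}. Cover $\CM$ by a locally finite family of compact cubes in analytic charts. Over such a cube, $f$ and $D$ are bounded, hence definable by (O1). It suffices to show, by induction on $d$, that a definable subset $A$ of the cube of dimension $d$ is a finite union of $C^r$ submanifolds on which $f$ is $C^r$ and \eqref{eq:proj} holds. By (O2) we may assume that $A$ is a $C^r$ cell and that $f|_A$ is $C^r$. If $d=0$ there is nothing to prove.

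Let $E$ be the definable set of points of $A$ where \eqref{eq:proj} fails for $S=A$. Suppose that $E$ has interior in $A$. By (O2)--(O4), on some nonempty open subset of $A$ there is a continuous selection $v(x)\in D(x)$ violating \eqref{eq:proj}. Take a $C^1$ curve $\gamma$ in that subset for which $\langle v(\gamma),\dot\gamma\rangle-(f\circ\gamma)'$ is nonzero at the initial time. If the curve is short, this continuous function keeps its sign, whereas its integral vanishes by Definition~\ref{def:cons}. Thus $E$ has no interior in $A$, and $\dim\overline E<d$ by (O4). Now $A\setminus\overline E$ is a submanifold of the required kind, and the induction hypothesis applies to $A\cap\overline E$.

(b) Since $f$ is locally Lipschitz, no nonzero tangent vector to a stratum of its graph is vertical. The projection of a stratum to $\CM$ is therefore an immersion, with continuous inverse $x\mapsto(x,f(x))$. So its image $S$ is an embedded $C^r$ submanifold, and $f|_S$ is $C^r$. These images form a locally finite partition of $\CM$. Those of dimension $m$ are open, and the union $Z$ of the others is null.

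Let $x\in S$ and let $v=\lim\rd f(z_j)$ be as in \eqref{eq:clarke}. We may assume that all $z_j$ lie in the same piece. The covectors $(\rd f(z_j),-1)$ are conormal to the corresponding stratum, so by condition (a) the covector $(v,-1)$ is conormal to the graph of $f|_S$. This is \eqref{eq:proj} for $v$, and convex combinations give it for all of $\partial f(x)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sard}]
By \eqref{eq:proj}, a critical point in a piece $S$ is a zero of $\rd(f|_S)$. If $r\ge m\ge\dim S$, Sard's theorem \cite{Sard} says that $f$ maps these zeros to a null set. If $f|_S$ has constant rank and such a zero exists, then $f|_S$ is locally constant and $f(S)$ is countable. Finally, there are only countably many pieces.
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}\label{app:main}
Define the elapsed time and the window of length $T$ after the index $i$ by
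\[
t_n\coloneqq\sum_{k<n}\alpha_k,\qquad W(i,T)\coloneqq\{n\ge i: t_n-t_i\le T\}.
\]
On almost every sample path the iterates lie in a compact set $\CK$, and so $|v_k|\le L$ for some $L>0$. Both $\CK$ and $L$ may depend on the path. The noise and the retraction enter only through the following standard estimate.

\begin{lemma}\label{lem:noise}
Almost surely, as $i\to\infty$ and uniformly in $n\in W(i,1)$,
\begin{equation}\label{eq:sum}
x_n-x_i=-\sum_{k=i}^{n-1}\alpha_kv_k+o(1).
\end{equation}
\end{lemma}

\begin{proof}
As the two norms are comparable over $\CK$, the partial sums of $\sum_k\alpha_k^2\,\BE[|u_k|^2\mid\CF_k]$ are almost surely bounded. For $A\in\BN$, let $\chi_k$ indicate the $\CF_k$-measurable event that the sum through index $k$ is at most $A$. Then $\BE\sum_k\chi_k\alpha_k^2|u_k|^2\le A$, so the martingale $\sum_k\chi_k\alpha_ku_k$ is bounded in $L^2$ and converges almost surely. Almost every path has $\chi_k\equiv1$ for some $A$. Hence $\sum_k\alpha_ku_k$ and $\sum_k\alpha_k^2|u_k|^2$ converge almost surely.

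The steps $h_k\coloneqq-\alpha_k(v_k+u_k)$ therefore satisfy $\sum_k|h_k|^2<\infty$. By \eqref{eq:taylor},
\[
x_{k+1}-x_k+\alpha_kv_k=-\alpha_ku_k+O(|h_k|^2)
\]
is the general term of a convergent series, which gives \eqref{eq:sum}.
\end{proof}

The rest is deterministic. Fix a path on which \eqref{eq:sum} holds. By Propositions~\ref{prop:cover} and~\ref{prop:sard}, with $r=m$ in case (a), we may fix an adapted cover, and the noncritical values are dense in $\BR$. From \eqref{eq:sum} we have
\begin{equation}\label{eq:speed}
|x_n-x_i|\le LT+o(1)\qquad\text{uniformly in } n\in W(i,T),\quad 0<T\le1.
\end{equation}

\begin{definition}[Slow point]\label{def:slow}
For $c\ge0$ put $y^c_k\coloneqq f(x_k)+ct_k$. A point $p\in\CM$ is \emph{$c$-slow} if there are $T\in(0,1]$ and indices $i_j\to\infty$ such that $x_{i_j}\to p$ and
\[
y^c_n\ge y^c_{i_j}-o(1)\qquad\text{as $j\to\infty$, uniformly in } n\in W(i_j,T).
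\]
\end{definition}

The condition remains true when $T$ is decreased.

\begin{lemma}[Last crossing]\label{lem:cross}
Let $c\ge0$ and $\eta>0$. Suppose that indices $i_j\le n_j$, with $i_j\to\infty$, and levels $a_j\in\BR$ satisfy $y^c_{i_j}\le a_j$ and $y^c_{n_j}\ge a_j+\eta$. Let $k_j$ be the last index in $[i_j,n_j]$ with $y^c_{k_j}\le a_j$. Then $y^c_{k_j}-a_j\to0$, and every limit point of $\{x_{k_j}\}$ is $c$-slow.
\end{lemma}

\begin{proof}
By \eqref{eq:speed} and the uniform continuity of $f$ on $\CK$, for each $\varepsilon>0$ there is $T\in(0,1]$ such that $|y^c_n-y^c_i|<\varepsilon$ for all large $i$ and all $n\in W(i,T)$. Since $\alpha_k\to0$, it follows that $y^c_{k+1}-y^c_k\to0$. As $y^c_{k_j}\le a_j<y^c_{k_j+1}$, this proves the first claim.

Now take $\varepsilon=\eta$. For large $j$ the window $W(k_j,T)$ cannot contain $n_j$, so it lies in $[k_j,n_j]$. On that interval $y^c_n\ge y^c_{k_j}$, by the choice of $k_j$.
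\end{proof}

\begin{proposition}\label{prop:slow}
If $p$ is $c$-slow, then $\sigma(p)\le c$.
\end{proposition}

\begin{proof}
Call a point $x$ \emph{bad} if it is $c$-slow for some $c<\sigma(x)$, and suppose that bad points exist. Choose a bad point $p$ that lies in the closure of as few pieces as possible, and a piece $S\ni p$. Then every bad point $x$ near $p$ lies in $S$. Indeed, by local finiteness, each piece whose closure contains $x$ also has $p$ in its closure. By minimality the converse holds, so $x\in\overline S$. Finally, $\overline S$ and $S$ agree near $p$ because $S$ is embedded.

Let $c<\sigma(p)$, $T$ and $i_j$ be as in Definition~\ref{def:slow} for $p$, and choose $\delta>0$ with $b\coloneqq c+3\delta<\sigma(p)$. Let $w$ be the element of $H(p)$ of least Riemannian norm, and extend $g_p(w,\cdot)$ to a linear form $\ell$ on $\BR^N$. By convexity, $\ell(v)\ge\norm{w}^2>b$ for all $v\in H(p)$. By \eqref{eq:proj}, the differential of $(f-\ell)|_S$ vanishes at $p$. After decreasing $T$, every $x\in\CM$ with $|x-p|\le2LT$ therefore has the following properties:
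\begin{enumerate}[(i)]
\item if $x$ is bad, then $x\in S$;
\item $\sigma(x)>b$, and $\ell(v)>b$ for all $v\in H(x)$;
\item if $x\in S$, then $f(x)-f(p)-\ell(x-p)<\delta T$.
\end{enumerate}
Here (ii) holds because $H$ is locally bounded with closed graph, and (iii) because the left side is $o(|x-p|)$ on $S$. By \eqref{eq:speed}, for large $j$ all the iterates $x_n$ with $n\in W(i_j,T)$ lie in this ball.

Let $n_j=\max W(i_j,T)$. Then $t_{n_j}-t_{i_j}\to T$, and since $p$ is $c$-slow,
\[
y^b_{n_j}-y^b_{i_j}=y^c_{n_j}-y^c_{i_j}+3\delta(t_{n_j}-t_{i_j})\ge2\delta T
\]
for large $j$. Apply Lemma~\ref{lem:cross} to $y^b$, with $a_j=y^b_{i_j}+\delta T$ and $\eta=\delta T$. Along a subsequence, $x_{k_j}\to q$ and $t_{k_j}-t_{i_j}\to s$, where $q$ is a $b$-slow point of the ball and
\[
f(q)-f(p)=\delta T-bs .
\]
On the other hand, applying $\ell$ to \eqref{eq:sum} between $i_j$ and $k_j$, and using (ii), we get
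\[
\ell(q-p)\le-bs .
\]
Hence $f(q)-f(p)-\ell(q-p)\ge\delta T$, so $q\notin S$ by (iii). But $q$ is $b$-slow and $\sigma(q)>b$, so $q$ is bad. This contradicts (i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
By Proposition~\ref{prop:slow}, every $0$-slow point is critical. If the bounded sequence $f(x_k)$ does not converge, choose a noncritical value $a$ and $\eta>0$ with
\[
\liminf_k f(x_k)<a<a+\eta<\limsup_k f(x_k).
\]
Lemma~\ref{lem:cross}, with $c=0$ and $a_j=a$, then yields a $0$-slow point $q$ with $f(q)=a$, contrary to the choice of $a$. So $f(x_k)$ converges. It follows that every limit point of $\{x_k\}$ is $0$-slow, and therefore critical.
\end{proof}

\section{Appendix: Remarks on the Assumptions}\label{app:remarks}
Neither remark is used in the proof above.

\paragraph{A pathwise noise condition}
Theorem~\ref{th:main} remains true if item 2 of Assumption~\ref{as:sa} is replaced by the following condition, which is our reading of item 2 in \cite[Assumption 4]{AKR}: for every smooth vector field $X$, almost surely
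\[
\lim_{i\to\infty}\ \max_{n\in W(i,1)}\Bigl|\sum_{k=i}^{n-1}\alpha_k\,g(X(x_k),u_k)\Bigr|=0 .
\]
No moment assumption is then required.

Only \eqref{eq:sum} needs a new proof. Taking for $X$ the gradients of the $N$ coordinates and of $|x|^2$, we see that the sums of $\alpha_ku_k$ and of $\alpha_k(x_k-x_i)\cdot u_k$ over $i\le k<n$ are $o(1)$, uniformly in $n\in W(i,1)$. In particular $h_k\to0$. By \eqref{eq:taylor}, it remains to show that $Q\coloneqq\sum_{k=i}^{n-1}|h_k|^2$ is $o(1)$ in the same sense.

Fix $T\in(0,1]$ with $16CLT<1$. If $k\ge i$ is large and $|x_k-x_i|\le2LT$, then \eqref{eq:taylor} gives
\[
|x_{k+1}-x_i|^2-|x_k-x_i|^2\ge2(x_k-x_i)\cdot h_k+\tfrac12|h_k|^2 .
\]
Suppose that $n\in W(i,T)$ and that $|x_k-x_i|\le2LT$ for $i\le k<n$. Then $|x_n-x_i|\le 2LT+o(1)$, and summing the last inequality gives $Q\le16L^2T^2+o(1)$. In turn,
\[
|x_n-x_i|\le LT+CQ+o(1)<2LT
\]
for large $i$. By induction on $n$, the bound on $Q$ holds throughout $W(i,T)$. For large $i$, a window of length $1$ splits into at most $3/T$ windows of length at most $T$, so $Q\le48L^2T+o(1)$ on $W(i,1)$. Letting $T\to0$ finishes the proof.

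\paragraph{The field cannot be an arbitrary conservative field}
Let $f$ be the first coordinate on $\CM=\BR^2$, let $\CR_x(h)=x+h$, and let $\Gamma$ be the Koch curve from $(0,0)$ to $(1,0)$. Let $D(x)$ be the closed unit disc for $x\in\Gamma$, and $\{\rd f\}$ otherwise. Since $\Gamma$ is purely unrectifiable, any absolutely continuous curve $\gamma$ has $\dot\gamma=0$ almost everywhere on $\gamma^{-1}(\Gamma)$. So $D$ is conservative for $f$.

The usual parametrization $\kappa:[0,1]\to\Gamma$ is H\"older, with exponent $\theta=\log3/\log4\in(\frac12,1)$ and some constant $B$. Choose $s_k\in[0,1]$ with $|s_{k+1}-s_k|\le1/(k+1)$, visiting both endpoints infinitely often. Then $x_k=\kappa(s_k)$ satisfies \eqref{eq:sgd} and Assumption~\ref{as:sa} with $u_k=0$ and $\alpha_k=B(k+1)^{-\theta}$, but $f(x_k)$ does not converge. Thus the tameness of the field, assumed in \cite{AKR} and in case (a) of Theorem~\ref{th:main}, cannot simply be dropped.

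\section{Appendix: O-minimal Structures}\label{app:omin}
An o-minimal structure on the real field is a family of subsets of the spaces $\BR^n$, called \emph{definable}, that contains the semialgebraic sets and is stable under Boolean operations, products and coordinate projections, and in which every definable subset of $\BR$ is a finite union of points and intervals. A map is definable if its graph is. Sets described by first order formulas in definable data, such as closures and graphs of derivatives, are definable. Proposition~\ref{prop:cover}(a) uses the following facts from \cite[Sections 3 and 4]{DM}.
\begin{enumerate}
\item[(O1)] Each analytic-geometric category determines an o-minimal structure, in which the part of any set of the category lying in a compact box of an analytic chart is definable.
\item[(O2)] If $\varphi:A\to\BR^n$ is definable and $r\in\BN$, then $A$ has a finite partition into $C^r$ cells on each of which $\varphi$ is $C^r$. A $C^r$ cell is a definable embedded $C^r$ submanifold, definably diffeomorphic to an open subset of some $\BR^d$.
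\item[(O3)] A definable set-valued map with nonempty values has a definable selection.
\item[(O4)] The dimension of a definable set is the largest dimension of a cell in any such partition, and equals the dimension of its closure. A definable subset of a $d$-dimensional cell has dimension $d$ if and only if it has nonempty interior in that cell.
\end{enumerate}

\end{document}
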